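\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\begin{document}

\title{SPAR: Spectral Aggregation of Representations\\ beyond the Least Squares Model Averaging Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned representations are often combined by averaging the predictors fitted on them, and such a method is called optimal when it matches the best weights. This paper asks whether the best weights make the best use of the representations. We study $J$ candidate representation sets of total dimension $D$, with $n$ labels, linear heads, squared loss and a signal of bounded norm. The design is either fixed, with Gaussian noise, or random, with known feature second moments and fourth-moment conditions. We propose a spectral aggregation method, SPAR, that attains an explicit benchmark never larger than the oracle averaging risk, even with signed weights. The leading constant is arbitrarily close to one, and the remainder has order $J^2\log(nD)/n$, plus a second-order term in random design. When the noise is Gaussian and the remainders are negligible, the benchmark is the exact minimax risk over all tasks on which no weight vector has larger bias. Averaging reaches the benchmark on every task if and only if the span of the candidate projections is closed under squaring. The gap can be extreme. In fixed design, every pool of bounded size in which two candidates have order $n$ distinct canonical correlations has a task on which the averaging oracle is inconsistent and SPAR has risk $O(\log n/n)$. The order of the remainder is optimal for $6\le J\le n^{1/4}$. These guarantees use an exhaustive search. A polynomial-time version attains a coarser benchmark, whose dependence on $D$ has the optimal exponent if tensor PCA is computationally hard.
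\end{abstract}

\textit{Running title}: SPAR

\section{Introduction}

A downstream task can now draw on many pretrained representations. These overlap in some directions and differ in others, and labels are often scarce compared with their dimensions. The way in which they are combined therefore matters. \citet{li2025} proposed PEARL, which fits a predictor, or head, on each candidate concatenation of representations and averages the heads with cross-validated weights. Under their assumptions, it asymptotically matches the best convex combination.

The best combination is the standard target of model averaging \citep{hansen2007,wan2010} and of aggregation theory \citep{tsybakov2003,bellec2018}. The cost of reaching it is well understood. \citet{peng2026} found the minimax rates for convex aggregation of affine estimators, and for linear aggregation under a stable-rank condition. \citet{peng2025} and \citet{cui2026} studied all-subset pools and their gain over selection. These works take the target as given. However, multi-view learning suggests that the target can be too modest. If two views are each nearly sufficient, shrinking along their canonical directions saves labels \citep{kakade2007}, and penalties on disagreement between views can also help \citep{ding2022}. This raises two questions. What risk can be achieved from an arbitrary pool without knowing which representations are good? For which pools does averaging already achieve it?

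In this paper, we answer both questions for linear heads and squared loss. The averaging oracle sees the task only through a $J\times J$ Gram matrix $G$, which records the bias of every weight vector. We compare it with the minimax risk over all tasks on which no weight vector has larger bias. This leads to a benchmark $B(G)$ and to a method, spectral aggregation of representations (SPAR). SPAR replaces the weight vector by a weight matrix, and it replaces the weighted sum of projections by a nonlinear function of them.

We establish three main results. They assume a signal of bounded norm, and either a fixed design with Gaussian noise or a random design with known feature second moments and fourth-moment conditions. No condition is placed on the correlations between representations.

First, SPAR attains $B(G)$ without knowing $G$. The leading constant is near one and the remainder has order $J^2\log(nD)/n$, with an additional term of order $B(G)^2$ in random design. When the noise is Gaussian and these terms are negligible, SPAR is adaptively minimax with the exact constant.

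Second, $B(G)$ never exceeds the oracle averaging risk. With signed weights allowed, the two agree on every task exactly when the candidate projections span a Jordan algebra. Nested pools and pools of orthogonal blocks have this property. It fails once two candidates have more than $J/2$ distinct canonical correlations in $(0,1)$, and averaging can then lose a factor proportional to their number divided by $J$.

Third, in fixed design the remainder $J^2\log n/n$ is unavoidable for $6\le J\le n^{1/4}$. Attaining it uses a search that is exponential in $J^2$. A polynomial-time version attains $B(G+\delta I)$, with $\delta$ of order $\sqrt D/n$ up to factors in $J$ and $\log n$. Under the tensor PCA hardness conjecture, the exponent of $D$ cannot be lowered.

The closest tools come from minimax linear estimation. Our filter has the shape found by \citet{pinsker1980}, and sharp adaptation in a known basis goes back to \citet{ep1984}. Our task classes are spectratopes, for which \citet{jn2018} design linear estimators by semidefinite programming and prove optimality up to a logarithmic factor. Finite unions of the related ellitopes are treated by \citet{jn2021}. Our minimax lower bound follows the Gaussian-prior method of Pinsker and of Juditsky and Nemirovski, with a trimming step that gives the constant one. Here the class is unknown, ranges over a continuum, and has no common eigenbasis. Closure under squaring appears in a different statistical role in the theory of variance components of \citet{seely1971}.

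Section \ref{sec:method} sets up the benchmark and the method. Section \ref{sec:theory} states the assumptions and results. Section \ref{sec:examples} works through two examples, and Section \ref{sec:summary} concludes. Appendix A contains the proofs.

\section{Method}\label{sec:method}

\subsection{Representation Learning Process}

Suppose that $M$ encoders have been trained without the labels and then frozen. From them we form $J\ge2$ candidate representation sets, such as individual representations or concatenations. Let $V_j$ be the space of linear heads on the $j$-th set. The last candidate is the fusion of all features, so $H=V_J$ contains every $V_j$. Write $D=\dim H$.

The labeled data are $(x_i,y_i)_{i=1}^n$, with $n\ge2$. We give $H$ the inner product $\langle g,h\rangle=n^{-1}\sum_i g(x_i)h(x_i)$ in fixed design and $\langle g,h\rangle=\E\{g(x)h(x)\}$ in random design. Let $P_j$ be the orthogonal projection of $H$ onto $V_j$, so that $P_J=I$. Put
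\[
P(w)=\sum_{j=1}^J w_jP_j,\qquad \cS=\{P(w):w\in\R^J\}.
\]
The canonical correlations of two candidates are the cosines of the principal angles between their spaces. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Functions of symmetric operators act on their eigenvalues.

\subsection{Downstream Task Analysis}

The task $f\in H$ is the best linear head on the fusion, and the excess risk of $g\in H$ is $\|g-f\|^2$. The limiting head on the $j$-th candidate is $P_jf$. Let $\sigma^2>0$ be the noise level and $\nu=\sigma^2/n$. Define
\begin{equation}\label{eq:R}
R_f(w)=\|f-P(w)f\|^2+\nu\tr P(w)^2,\qquad \xi(f)=\min_{w\in\R^J}R_f(w).
\end{equation}
In fixed design, $R_f(w)$ is exactly the risk of the weighted least squares heads. In random design we take \eqref{eq:R} as a definition. Lemma \ref{lem:gauss} shows that, for Gaussian features, the actual risk of averaging is at least $\xi(f)$. We call $\xi(f)$ the oracle averaging risk. Restricting $w$ to the simplex, as PEARL does, can only increase it.

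Define the Gram matrix $G(f)=(\langle P_jf,P_kf\rangle)_{j,k\le J}$. The squared bias in \eqref{eq:R} is $(e_J-w)^TG(f)(e_J-w)$, where $e_J$ is the last coordinate vector. For a $J\times J$ matrix $\Gamma\succeq0$, let
\[
\Theta(\Gamma)=\{f\in H:G(f)\preceq\Gamma\}.
\]
Then $\Theta(G(f))$ consists precisely of the tasks $f'$ with $R_{f'}(w)\le R_f(w)$ for every $w\in\R^J$. The minimax risk of fixed-weight averages over this class is $\xi(f)$. We want to attain the minimax risk of \emph{all} estimators over it.

For a $J\times J$ weight matrix $\Lambda\succeq0$, define
\[
Q_\Lambda=\sum_{j,k}\Lambda_{jk}P_jP_k,\qquad A_\Lambda=(I-Q_\Lambda^{1/2})_+ .
\]
If $\Lambda=\sum_a u_au_a^T$, then $Q_\Lambda=\sum_aP(u_a)^2\succeq0$. Thus the filter $A_\Lambda$ keeps the directions in which all the contrasts $P(u_a)$ are small. The benchmark is
\begin{equation}\label{eq:B}
B(\Gamma)=\inf_{\Lambda\succeq0}\big\{\tr(\Lambda\Gamma)+\nu\tr A_\Lambda^2\big\}.
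\end{equation}

\subsection{Weight Choice Criterion}

The procedure uses a parameter $\varepsilon\in(0,1/8]$ and the constants $\sigma,\kappa,b$ of Section \ref{sec:theory}. It works with scores $U_i(g)\in H$ that are unbiased for $f$, where $g\in H$ is a pilot estimate. In random design, take an orthonormal basis $(\phi_l)$ of $H$ and set
\[
U_i(g)=g+\{y_i-g(x_i)\}\sum_l\phi_l(x_i)\phi_l .
\]
In fixed design, let $Y$ be the least squares fit on $H$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_n$ in $H$, with mean $\bar\zeta$, and set $U_i(g)=Y+\sigma(\zeta_i-\bar\zeta)$ for every $g$. In both cases, split the indices into sets $\cI_1,\dots,\cI_4$ of size $n_0=\lfloor\varepsilon n\rfloor$ and a remainder $\cI_5$.

We first build a finite list $\cA$ of filters, which always includes $0$. There are two choices.

The \emph{full list} is a $1/(nD)$-net of $\{A_\Lambda:\Lambda\succeq0\}$ in Frobenius norm. Lemma \ref{lem:net} provides one whose size has logarithm $O(J^2\log(nD))$. It does not depend on the labels.

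For the \emph{fast list}, form $L=\lceil\log_2n\rceil$ pairs of disjoint groups in $\cI_1$, each group of size $n_1=\lfloor n_0/(2L)\rfloor$. For each pair, let $Y'$ and $Y''$ be the two group means of $U_i(0)$, and put
\[
\widehat\Gamma_{jk}=\frac{\langle P_jY',P_kY''\rangle+\langle P_kY',P_jY''\rangle}{2}+2\theta1_{\{j=k\}},
\qquad
\theta=\frac{2(\sigma+\kappa b)^2}{n_1}\Big(\frac{J^2}{\varepsilon}+J\sqrt D\Big).
\]
If $\widehat\Gamma\succeq\theta I$, find a feasible point within $1/n$ of the optimal value of
\begin{equation}\label{eq:sdp}
\min\big\{\tr(\Lambda\widehat\Gamma)+\nu\tr A^2:\ \Lambda\succeq0,\ A=A^T,\ (I-A)^2\preceq Q_\Lambda\big\},
\end{equation}
and add its $A$ to the list. By Schur complements, \eqref{eq:sdp} is a semidefinite program. It is strictly feasible at $(\Lambda,A)=(I,I)$. Comparison with $(0,I)$ shows that its minimizers have $\tr\Lambda\le\nu D/\theta$ and $\|A\|_F^2\le D$. It can therefore be solved to this accuracy in polynomial time.

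We then select among fitted filters by a median-of-means tournament, in the manner of \citet{birge2006} and \citet{lm2020}. Let $g_1,\dots,g_K\in H$ and an index set of size $n_0$ be given. Form $k_0=\lceil8\log(nK^2)\rceil$ disjoint blocks of size $\lfloor n_0/k_0\rfloor$. Let $\widehat T_{ac}$ be the median of the block means of
\[
\big\langle 2U_i(0)-g_a-g_c,\ g_c-g_a\big\rangle\big/\|g_c-g_a\|,
\]
with $\widehat T_{ac}=0$ if $g_a=g_c$. The tournament returns the $g_a$ that minimizes $\max_c\widehat T_{ac}$. Algorithm \ref{alg} puts these steps together. If a required group or block is empty, it returns $0$.

\begin{algorithm}
\caption{SPAR}\label{alg}
\begin{algorithmic}[1]
\State Build the full list or the fast list $\cA$.
\State Let $\bar U$ be the mean of $U_i(0)$ over $\cI_2$. Project each $A\bar U$, $A\in\cA$, onto $\{\|h\|\le b\}$.
\State Select a pilot $g$ among these vectors by the tournament on $\cI_3$.
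\State Let $\bar U'$ be the mean of $U_i(g)$ over $\cI_5$. Project each $A\bar U'$, $A\in\cA$, onto $\{\|h\|\le b\}$.
\State \textbf{Output} the vector $\widehat f$ selected among these by the tournament on $\cI_4$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We use either of the following two sampling assumptions.

\begin{assumption}[Fixed design]\label{as:fixed}
The inputs are fixed, and $y_i=\mu_i+\epsilon_i$ with independent $\epsilon_i\sim N(0,\sigma^2)$ and known $\sigma$. The task $f$ is the projection of $\mu$ onto $H$. In this case we set $\kappa=0$.
\end{assumption}

Assumption \ref{as:fixed} is the Gaussian version of the setting in \citet{bellec2018} and \citet{peng2026}. It places no restriction on the features. It implies $D\le n$.

\begin{assumption}[Random design]\label{as:random}
The labeled pairs are independent copies of $(x,y)$, independent of the encoders, with $\E y^2<\infty$. The second-moment matrix of the features is known. The task $f$ is the projection of $y$ onto $H$. For known $\sigma,\kappa$ and all $h\in H$,
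\[
\E[\{y-f(x)\}^2h(x)^2]\le\sigma^2\|h\|^2,\qquad \E^{1/2}\{h(x)^4\}\le\kappa\|h\|^2 .
\]
\end{assumption}

Assumption \ref{as:random} allows $D>n$, heteroskedastic noise, and misspecification of every candidate. Known second moments are an idealization of a very large unlabeled sample. Gaussian features have $\kappa=\sqrt3$.

\begin{assumption}\label{as:bound}
$\|f\|\le b$ for a known constant $b>0$.
\end{assumption}

Below, $C$ denotes a constant that depends only on $\sigma,\kappa,b$ and may change between occurrences.

\subsection{Asymptotic Optimality}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:bound} and either Assumption \ref{as:fixed} or Assumption \ref{as:random} hold. Let $\varepsilon\in(0,1/8]$.
\begin{enumerate}
\item[(i)] With the full list and $B=B(G(f))$,
\[
\E\|\widehat f-f\|^2\le(1+C\varepsilon)B+\frac{C}{\varepsilon^3}\Big\{\kappa^2B^2+\frac{J^2\log(nD)}n\Big\}.
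\]
Moreover, $B\le\xi(f)$.
\item[(ii)] With the fast list, SPAR runs in polynomial time and
\[
\E\|\widehat f-f\|^2\le(1+C\varepsilon)B_\delta+\frac{C}{\varepsilon^3}\Big\{\kappa^2B_\delta^2+\frac{\log n}n\Big\},
\]
where $B_\delta=B(G(f)+\delta I)$ and $\delta=C\varepsilon^{-2}(J^2+J\sqrt D)\log n/n$. Moreover, $B_\delta\le R_f(w)+2\delta$ for every $w$ in the simplex.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} holds for every pool, with constants that do not depend on its conditioning. To see that \eqref{eq:B} is the right target, consider the model $y_i=f(x_i)+\epsilon_i$, where $f\in H$ and the $\epsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the inputs. For a given design, define
\[
\mathfrak M(\Gamma)=\inf_{\widetilde f}\sup_{f\in\Theta(\Gamma)}\E\|\widetilde f-f\|^2 .
\]
The infimum is over all estimators, including randomized ones and those that know $\Gamma$.

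\begin{theorem}\label{thm:lower}
Let the inputs be fixed, or independent and identically distributed with square-integrable features. There is an absolute constant $C_0$ such that, for every pool, every $\Gamma\succeq0$ and every $\varepsilon\in(0,1/8]$,
\[
\mathfrak M(\Gamma)\ge(1-4\varepsilon)B(\Gamma)-\frac{C_0\sigma^2J^2}{\varepsilon^3n}.
\]
In fixed design, we also have $\mathfrak M(\Gamma)\le B(\Gamma)$.
\end{theorem}

The function $B$ is monotone in the semidefinite order, and $B(t\Gamma)\le tB(\Gamma)$ for $t\ge1$. Hence Theorems \ref{thm:main} and \ref{thm:lower} give the following result.

\begin{corollary}\label{cor:exact}
In the Gaussian noise model, let Assumption \ref{as:fixed} or \ref{as:random} hold with $\sigma,\kappa,b$ fixed. Run SPAR with the full list and $\varepsilon=\varepsilon_n\to0$. Consider any sequence of pools and matrices $\Gamma\succeq0$ with
\[
\Gamma_{JJ}\le b^2,\qquad \frac{J^2\log(nD)}{\varepsilon^3n}=o(B(\Gamma)),\qquad \kappa^2B(\Gamma)=o(\varepsilon^3).
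\]
Then
\[
\sup_{f\in\Theta(\Gamma)}\E\|\widehat f-f\|^2\ \sim\ \mathfrak M(\Gamma)\ \sim\ B(\Gamma).
\]
The same holds with the fast list if, in addition, $\delta I\preceq\varepsilon\Gamma$.
\end{corollary}

One estimator, for example with $\varepsilon=1/\log n$, is thus exactly minimax on all these classes at once. The claim concerns the classes $\Theta(\Gamma)$. Other prior information about a particular task could allow a smaller risk.

\subsection{Optimality of Model Averaging}

We call a pool \emph{Jordan} if $S\in\cS$ implies $S^2\in\cS$. Let $m$ be the largest number of distinct eigenvalues of an element of $\cS$. Both notions depend on the features alone.

\begin{theorem}\label{thm:jordan}
Fix any pool and any $\nu>0$.
\begin{enumerate}
\item[(i)] We have $\xi(f)=B(G(f))$ for every $f\in H$ if and only if the pool is Jordan.
\item[(ii)] If the pool is not Jordan, there are a number $\pi\in(0,1)$ with $\pi\le J/m$ and a subspace of some dimension $r\ge1$, both independent of $\nu$, such that every $f\ne0$ in this subspace satisfies
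\begin{equation}\label{eq:gap}
B(G(f))\le\Big(\frac1{\|f\|^2}+\frac1{\nu r}\Big)^{-1},
\qquad
\xi(f)\ge\Big(\frac1{\|f\|^2}+\frac{\pi}{\nu r}\Big)^{-1}.
\end{equation}
\item[(iii)] If two candidates have $d\ge1$ distinct canonical correlations in $(0,1)$, then $m\ge2d$, and some task with $\|f\|=b$ satisfies
\[
B(G(f))\le\frac{\sigma^2D}{nd},\qquad \xi(f)\ge\frac12\min\Big\{b^2,\frac{\sigma^2d}{nJ}\Big\}.
\]
\end{enumerate}
\end{theorem}

Nested pools are Jordan, and so is the pool of all concatenations of mutually orthogonal representations. In both cases $\cS$ is spanned by mutually orthogonal projections. For such pools in fixed design, Theorems \ref{thm:lower} and \ref{thm:jordan} justify the usual target: the best signed average is minimax among all estimators, up to the error terms in Theorem \ref{thm:lower}.

A Jordan pool has $m\le J$, since $\cS$ then contains all powers of its elements. Wide representations with a spread of canonical correlations are far from this case. By \eqref{eq:gap}, the supremum of $\xi(f)/B(G(f))$ over $f\neq0$ is at least $m/J$.

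\subsection{Statistical and Computational Limits}

Matching the best convex weights costs at most order $J/n$ in fixed design \citep{peng2026}. The next theorem shows that the stronger benchmark has the higher price found in Theorem \ref{thm:main}(i).

\begin{theorem}\label{thm:price}
There is an absolute constant $c_0>0$ with the following property. Let $n$ be large enough in terms of $\sigma$ and $b$, and let $6\le J\le n^{1/4}$. Then there is a fixed design with $J$ candidates such that, under Assumption \ref{as:fixed}, every estimator $\widetilde f$ has a task with $\|f\|\le b$ and
\[
B(G(f))\le\frac{\sigma^2J^2}{n},\qquad \E\|\widetilde f-f\|^2\ge c_0\frac{\sigma^2J^2\log n}{n}.
\]
\end{theorem}

The order of the remainder therefore cannot be reduced, even if any fixed leading constant is allowed. Our computational limit is conditional on the following conjecture, which is used nowhere else.

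\begin{assumption}[Hardness of tensor PCA]\label{as:tpca}
Fix any integer $k\ge3$ and any $\gamma\in(0,k/4)$, and let $\lambda=q^{k/4-\gamma}$. One observes $\lambda u^{\otimes k}+W$, where $u\in\R^q$ is a unit vector and $W$ has independent $N(0,1)$ entries. No randomized polynomial-time algorithm estimates $\lambda u^{\otimes k}$ with mean squared error $o(\lambda^2)$, uniformly in $u$, as $q\to\infty$.
\end{assumption}

The model is due to \citet{rm2014}. Evidence for the threshold $q^{k/4}$ is given by \citet{hss2015} and \citet{kwb2019}.

\begin{theorem}\label{thm:comp}
Let Assumption \ref{as:tpca} hold and fix $a\ge1$ and $c>0$. Put $F=a(J\log n)^a$ and $\delta'=FD^{1/2-c}/n$. Then no polynomial-time estimator satisfies
\[
\E\|\widetilde f-f\|^2\le F\{B(G(f)+\delta'I)+\delta'\}
\]
for all pools and tasks under Assumptions \ref{as:fixed} and \ref{as:bound} with $\sigma=b=1$.
\end{theorem}

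\section{Examples}\label{sec:examples}

Both examples are analytic. They use Assumptions \ref{as:fixed} and \ref{as:bound} and a fixed $\varepsilon$.

\subsection{Wide Correlated Representations}

Let $J$ be bounded, and suppose that two candidates have $d\ge cn$ distinct canonical correlations in $(0,1)$ for a constant $c>0$. The other candidates are arbitrary. On the task of Theorem \ref{thm:jordan}(iii), $\xi(f)$ is bounded away from zero, while SPAR with the full list has risk $O(\log n/n)$.

No choice of weighting criterion repairs convex averaging here. For $w$ in the simplex, the loss is $w^TZw$ with $Z_{jk}=\langle P_jY-f,P_kY-f\rangle$, and its mean is $R_f(w)$. Each entry has variance at most $4\nu b^2+2\nu^2D=O(1/n)$. Hence $\E\max_{j,k}|Z_{jk}-\E Z_{jk}|=O(n^{-1/2})$, and any data-driven weights in the simplex have risk at least $\xi(f)-O(n^{-1/2})$. In particular, PEARL with least squares heads is inconsistent on this task.

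\subsection{Several Correctly Specified Candidates}

Weight consistency, as in \citet{li2025}, says that the weights concentrate on the correct candidates. The benchmark makes stronger use of these candidates. By Lemma \ref{lem:basic}(c),
\[
B(G(f))\le\frac{\sigma^2}{n}\dim\bigcap_{j:\,f\in V_j}V_j .
\]
For instance, let $H=V_0\oplus(\R^2\otimes\R^d)$ with $\dim V_0=1$. Take $V_1=V_0\oplus(e_1\otimes\R^d)$, $V_2=V_0\oplus((e_1+e_2)\otimes\R^d)$ and $V_3=H$. The operator $2(P_1-P_2)^2$ is the projection onto $V_0^\perp$. Choosing $\Lambda=2uu^T$ with $u=(1,-1,0)^T$ gives, for every $f$,
\[
B(G(f)+\delta I)\le\nu+2\|P_1f-P_2f\|^2+4\delta .
\]
Now let $f\in V_0$ with $\|f\|=b$, so that all three candidates are correct, and put $t=w_1+w_2+w_3$. Each $2\times2$ block of $P(w)$ has Frobenius inner product $t$ with $\left(\begin{smallmatrix}1&1/2\\1/2&0\end{smallmatrix}\right)$. Therefore $R_f(w)\ge b^2(1-t)^2+2\nu dt^2/3$. For $d\asymp n$, the averaging oracle is inconsistent, while the polynomial-time version of SPAR has risk $O(n^{-1/2}\log n)$.

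\section{Summary}\label{sec:summary}

For linear heads and squared loss, the Gram matrix that determines the oracle weights also determines a stronger benchmark. Signed averaging reaches it on every task exactly for Jordan pools. Under our sampling assumptions, SPAR reaches it for every pool, at a price whose order is optimal in fixed design for $6\le J\le n^{1/4}$.

We have not treated nonlinear heads, other losses, or estimated second moments in random design. For the pool of all concatenations, $J=2^M-1$, so our bounds are most useful for a moderate number of wide representations. It would also be valuable to know whether cross-validation over the weight matrix can replace sample splitting.

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

For a symmetric operator $A$, write $\Psi(A)=\|(I-A)f\|^2+\nu\tr A^2$. Thus $R_f(w)=\Psi(P(w))$. We abbreviate $G=G(f)$.

\begin{lemma}\label{lem:basic}
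\begin{enumerate}
\item[(a)] If $(I-A)^2\preceq Q_\Lambda$, then $\Psi(A)\le\tr(\Lambda G)+\nu\tr A^2$. This applies to $A=A_\Lambda$.
\item[(b)] For $w\in\R^J$ and $\delta\ge0$, we have $B(G+\delta I)\le R_f(w)+\delta|e_J-w|^2$.
\item[(c)] We have $B(G)\le\nu\dim N(f)$, where $N(f)=\bigcap\{\ker S:S\in\cS,\ Sf=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\langle f,Q_\Lambda f\rangle=\tr(\Lambda G)$ and $(I-A_\Lambda)^2=\min(Q_\Lambda,1)\preceq Q_\Lambda$.

(b) Take $\Lambda=uu^T$ with $u=e_J-w$, so that $Q_\Lambda=(I-P(w))^2$. An eigenvalue $s$ of $P(w)$ becomes the eigenvalue $(1-|1-s|)_+\le|s|$ of $A_\Lambda$. Hence $\tr A_\Lambda^2\le\tr P(w)^2$.

(c) Take $\Lambda=t\sum_au_au_a^T$, where the $u_a$ form a basis of $\ker G=\{u:P(u)f=0\}$. Then $\tr(\Lambda G)=0$ and $\ker Q_\Lambda=N(f)$. For large $t$, $A_\Lambda$ is the projection onto $N(f)$.
\end{proof}

\begin{lemma}\label{lem:net}
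The set $\{A_\Lambda:\Lambda\succeq0\}$ contains a $1/(nD)$-net in Frobenius norm whose size has logarithm $O(J^2\log(nD))$, with an absolute implied constant.
\end{lemma}

\begin{proof}
We use the Warren--Pollack--Roy bound \citep[Theorem 6.2.1]{matousek2002}. It states that $s$ real polynomials of degree at most $D$ in $v$ variables, with $s\ge v\ge2$, have at most $(50Ds/v)^v$ sign patterns in $\{-,0,+\}^s$. If $s<v$, there are at most $3^v$ patterns.

Let $Z_\Lambda=(I+Q_\Lambda)^{-1}$. In an orthonormal basis its entries lie in $[-1,1]$. By Cramer's rule they have the form $p_{il}(\Lambda)/p(\Lambda)$, where $p>0$ on the semidefinite cone and all the polynomials have degree at most $D$ in $v=J(J+1)/2$ variables. Consider the polynomials $p_{il}-tp$, with $t$ on a grid of $[-1,1]$ of mesh $\eta=1/(4n^2D^4)$. Keep one $\Lambda\succeq0$ for each sign pattern that occurs. The number kept has logarithm $O(J^2\log(nD))$. Two matrices with the same pattern satisfy $\|Z_\Lambda-Z_{\Lambda'}\|_F\le D\eta$.

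We have $A_\Lambda=\psi(Z_\Lambda)$ with $\psi(z)=(1-\sqrt{1/z-1})_+$. This function vanishes on $(0,1/2]$, and $1/z$ is $4$-Lipschitz on $[1/2,1]$. Hence $|\psi(z)-\psi(z')|^2\le4|z-z'|$ on $(0,1]$. Let $(z_i,h_i)$ and $(z_l',h_l')$ be orthonormal eigensystems of $Z_\Lambda$ and $Z_{\Lambda'}$. Since $\sum_{i,l}\langle h_i,h'_l\rangle^2=D$, the Cauchy--Schwarz inequality gives
\[
\|A_\Lambda-A_{\Lambda'}\|_F^2=\sum_{i,l}\{\psi(z_i)-\psi(z'_l)\}^2\langle h_i,h_l'\rangle^2
\le4\sqrt D\,\|Z_\Lambda-Z_{\Lambda'}\|_F\le(nD)^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
Under Assumption \ref{as:fixed} or \ref{as:random}, the maps $U_1(\cdot),\dots,U_n(\cdot)$ are independent and identically distributed. For all $g,h\in H$,
\[
\E U_i(g)=f,\qquad \var\langle U_i(g),h\rangle\le(\sigma+\kappa\|g-f\|)^2\|h\|^2 .
\]
\end{lemma}

\begin{proof}
In fixed design, $Y\sim N(f,\nu I)$. The scores are jointly Gaussian with mean $f$, covariance $\sigma^2I$ and zero cross-covariance. In random design, $\langle U_i(g),h\rangle=\langle g,h\rangle+\{y_i-g(x_i)\}h(x_i)$ has mean $\langle f,h\rangle$. By the Minkowski and Cauchy--Schwarz inequalities, its standard deviation is at most $\sigma\|h\|+\E^{1/4}(f-g)^4\,\E^{1/4}h^4$. Now apply Assumption \ref{as:random}.
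\end{proof}

\begin{lemma}\label{lem:select}
Under the assumptions of Theorem \ref{thm:main}, let $g_1,\dots,g_K$ be fixed vectors of norm at most $b$, and let $n_0\ge k_0$. The vector $\widehat g$ selected by the tournament satisfies
\[
\E\|\widehat g-f\|^2\le(1+\varepsilon)\min_a\|g_a-f\|^2+\frac{C\log(nK)}{\varepsilon^2n}.
\]
\end{lemma}

\begin{proof}
Put $\rho_a=\|g_a-f\|$ and $t=2(\sigma+\kappa b)\lfloor n_0/k_0\rfloor^{-1/2}$. For $g_a\ne g_c$, each block mean has expectation $T_{ac}=(\rho_a^2-\rho_c^2)/\|g_c-g_a\|$. Set $T_{ac}=0$ otherwise. By Chebyshev's inequality, a block mean deviates by more than $2t$ with probability at most $1/4$. By Hoeffding's inequality, $|\widehat T_{ac}-T_{ac}|\le2t$ for all $a,c$, except with probability at most $K^2e^{-k_0/8}\le1/n$.

On this event, let $*$ be the best index and $\widehat a$ the selected one. Since $T_{*c}\le0$ for all $c$, we have $\widehat T_{\widehat a*}\le\max_c\widehat T_{*c}\le2t$. The triangle inequality gives $\rho_{\widehat a}-\rho_*\le T_{\widehat a*}\le4t$. Hence $\E\rho_{\widehat a}^2\le(1+\varepsilon)\rho_*^2+32t^2/\varepsilon+4b^2/n$. Finally, $t^2\le C\log(nK)/(\varepsilon n)$.
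\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The comparisons with averaging follow from Lemma \ref{lem:basic}(b), since $|e_J-w|^2\le2$ on the simplex. Let $K$ be a deterministic bound on the list size, given by Lemma \ref{lem:net} for the full list and equal to $L+1$ for the fast list. If $n_0<\max\{2L,\lceil8\log(nK^2)\rceil\}$, the risk bounds follow from $\|\widehat f-f\|\le2b$. We assume otherwise.

\emph{Step 1: a bound for any list.} Condition on the list, which is independent of the scores outside $\cI_1$. Put $\Psi_*=\min_{A\in\cA}\Psi(A)$ and $\rho=\log(nK)/(\varepsilon^2n)$. Since $0\in\cA$, we have $\Psi_*\le b^2$. Let $\bar U$ be a mean of $n'$ scores $U_i(g)$, with $g$ fixed. By Lemma \ref{lem:score},
\[
\E\|A\bar U-f\|^2\le\frac n{n'}\Big(1+\frac{\kappa\|g-f\|}\sigma\Big)^2\Psi(A).
\]
Projection onto the ball does not increase the error. Thus Lemma \ref{lem:select} shows that the pilot satisfies $\E\|g-f\|^2\le C(\Psi_*/\varepsilon+\rho)$. Apply the same two bounds conditionally on the pilot, now with $n'\ge(1-4\varepsilon)n$. This gives
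\begin{align}
\E\|\widehat f-f\|^2
&\le\frac{1+\varepsilon}{1-4\varepsilon}\Big(1+\varepsilon+\frac{2\kappa^2\E\|g-f\|^2}{\varepsilon\sigma^2}\Big)\Psi_*+C\rho\notag\\
&\le(1+C\varepsilon)\Psi_*+\frac C{\varepsilon^3}\Big\{\kappa^2\Psi_*^2+\frac{\log(nK)}n\Big\}.\label{eq:list}
\end{align}

\emph{Step 2: the full list.} For $0\preceq A,A'\preceq I$,
\[
|\Psi(A)-\Psi(A')|\le2(b^2+\nu\sqrt D)\|A-A'\|_F .
\]
Lemmas \ref{lem:basic}(a) and \ref{lem:net} give $\Psi_*\le B(G)+C/n$ and $\log(nK)\le CJ^2\log(nD)$. Now \eqref{eq:list} proves (i).

\emph{Step 3: the fast list.} Consider one pair of groups. The errors $e'=Y'-f$ and $e''=Y''-f$ are independent and centered, with covariance at most $sI$, where $s=(\sigma+\kappa b)^2/n_1$. For $u\in\R^J$,
\[
u^T(\widehat\Gamma-2\theta I-G)u=\langle P(u)f,P(u)(e'+e'')\rangle+\langle P(u)e',P(u)e''\rangle .
\]
Let $\Pi$ be the projection onto the span of $P_1f,\dots,P_Jf$, and put
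\[
X_1=\sum_j\|\Pi P_j(e'+e'')\|^2,\qquad X_2=\sum_{j,k}\langle P_je',P_ke''\rangle^2 .
\]
The quadratic form above has absolute value at most $\varepsilon u^TGu+|u|^2\{X_1/(4\varepsilon)+X_2^{1/2}\}$. We have $\E X_1\le2sJ^2$ and $\E X_2\le s^2J^2D$. By Markov's inequality, with probability at least $1/2$ both $X_1\le8sJ^2$ and $X_2\le4s^2J^2D$. The expression in braces is then at most $\theta$, so
\[
(1-\varepsilon)G+\theta I\preceq\widehat\Gamma\preceq(1+\varepsilon)G+3\theta I .
\]
Every pair $(\Lambda,A_\Lambda)$ is feasible in \eqref{eq:sdp}, so its optimal value is at most $B(\widehat\Gamma)$. By Lemma \ref{lem:basic}(a), the filter added to the list satisfies
\[
\Psi(A)\le\frac{B(\widehat\Gamma)+1/n}{1-\varepsilon}\le\frac{1+\varepsilon}{1-\varepsilon}B(G+3\theta I)+\frac2n .
\]
Also $3\theta\le\delta$. All $L$ pairs fail with probability at most $1/n$, and in that case $\Psi_*\le b^2$. Therefore $\E\Psi_*\le(1+C\varepsilon)B_\delta+C/n$ and $\E\Psi_*^2\le CB_\delta^2+C/n$. Taking expectations in \eqref{eq:list} proves the bound in (ii). The list has at most $L+1$ members, so all steps take polynomial time. \qed

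\subsection{Proof of Theorem \ref{thm:lower}}

In fixed design, $A_\Lambda Y$ has risk $\Psi(A_\Lambda)$, so Lemma \ref{lem:basic}(a) gives the upper bound. We prove the lower bound in three steps.

\emph{Step 1: duality.} For an operator $\Sigma\succeq0$ on $H$, define
\[
\mathcal G(\Sigma)=(\tr(P_j\Sigma P_k))_{j,k},\qquad \beta(\Sigma)=\nu\tr\{\Sigma(\Sigma+\nu I)^{-1}\}.
\]
The function $\beta$ is concave. If $\Gamma\succ0$, then $\Sigma=0$ satisfies $\mathcal G(\Sigma)\prec\Gamma$, and Lagrange duality gives
\[
\max_{\Sigma\succeq0,\ \mathcal G(\Sigma)\preceq\Gamma}\beta(\Sigma)
=\inf_{\Lambda\succeq0}\Big[\tr(\Lambda\Gamma)+\sup_{\Sigma\succeq0}\{\beta(\Sigma)-\tr(Q_\Lambda\Sigma)\}\Big]\ge B(\Gamma).
\]
For the inequality, take $\Sigma$ diagonal in an eigenbasis of $Q_\Lambda$ and use $\sup_{s\ge0}\{\nu s/(s+\nu)-qs\}=\nu(1-\sqrt q)_+^2$. If $\Gamma$ is singular, apply this to $\Gamma+\eta I$ and take a limit point as $\eta\downarrow0$. One exists because $\tr\Sigma\le\Gamma_{JJ}+\eta$. In all cases we obtain $\Sigma\succeq0$ with $\mathcal G(\Sigma)\preceq\Gamma$ and $\beta(\Sigma)\ge B(\Gamma)$. We may assume $\Sigma\neq0$.

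\emph{Step 2: a trimmed prior.} Let $J'$ be the rank of $\mathcal G(\Sigma)$. Choose $u_1,\dots,u_{J'}$ with $u_a^T\mathcal G(\Sigma)u_c=1_{\{a=c\}}$, and put $C_a=P(u_a)\Sigma^{1/2}$. These operators are orthonormal in the Frobenius inner product, so $T=\sum_aC_a^TC_a$ has trace at most $J$. Set
\[
z=4J+2\log(1/\varepsilon),\qquad r=\lceil64Jz/\varepsilon^2\rceil\le C_0J^2/\varepsilon^3 .
\]
Let $\Pi$ project onto the orthogonal complement of the top $r$ eigenvectors of $T$, with $\Pi=0$ if $r\ge D$. Then $\|\Pi T\Pi\|_{\rm op}\le J/r$.

Let $\zeta$ be standard Gaussian in $H$ and put $W_{ac}=\langle C_a\Pi\zeta,C_c\Pi\zeta\rangle$. For a unit vector $t\in\R^{J'}$, write $C(t)=\sum_at_aC_a$. Then $t^TWt=\zeta^TZ\zeta$ with $Z=\Pi C(t)^TC(t)\Pi$. We have $\tr Z\le1$, so $\E W\preceq I$. The Cauchy--Schwarz inequality gives $C(t)^TC(t)\preceq T$. Hence both $\|Z\|_{\rm op}$ and $\|Z\|_F^2$ are at most $J/r$.

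For $Z\succeq0$, Lemma 1 of \citet{laurent2000} gives
\[
\Pr\big(|\zeta^TZ\zeta-\tr Z|>2\|Z\|_F\sqrt z+2\|Z\|_{\rm op}z\big)\le2e^{-z}.
\]
Apply this on a $1/4$-net of the unit sphere of size at most $9^J$. Except with probability $2\cdot9^Je^{-z}\le\varepsilon^2$,
\[
\|W-\E W\|_{\rm op}\le4\sqrt{zJ/r}+4zJ/r\le\varepsilon,
\]
and then $W\preceq(1+\varepsilon)I$.

Take the prior $f=(1+\varepsilon)^{-1/2}\Sigma^{1/2}\Pi\zeta$. Any $u\in\R^J$ can be written as $u_0+\sum_at_au_a$ with $u_0\in\ker\mathcal G(\Sigma)$, and $P(u_0)\Sigma^{1/2}=0$. On the event above,
\[
\|P(u)f\|^2=\frac{t^TWt}{1+\varepsilon}\le|t|^2=u^T\mathcal G(\Sigma)u\le u^T\Gamma u .
\]
Thus $\Pr\{f\notin\Theta(\Gamma)\}\le\varepsilon^2$. The prior covariance is $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}/(1+\varepsilon)$. The operator $\Sigma-(1+\varepsilon)\Sigma'$ is positive semidefinite with rank at most $r$, and each eigenvalue contributes at most $\nu$ to $\beta$. Interlacing and concavity give
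\begin{equation}\label{eq:trim}
\beta(\Sigma')\ge\{B(\Gamma)-\nu r\}/(1+\varepsilon).
\end{equation}

\emph{Step 3: the Bayes risk.} Define $\widehat S$ by $\langle h,\widehat Sh\rangle=n^{-1}\sum_ih(x_i)^2$, so that $\E\widehat S=I$ in both designs. The posterior of $f$ is Gaussian, with some mean $\bar f$ and covariance
\[
\Omega=\Sigma'^{1/2}(I+\Sigma'^{1/2}\widehat S\Sigma'^{1/2}/\nu)^{-1}\Sigma'^{1/2}.
\]
This covariance depends on the inputs only. Operator convexity of the inverse gives $\E\tr\Omega\ge\beta(\Sigma')$.

Let $\ell=\|\widetilde f-f\|^2$ for any estimator, and count its randomization as part of the data. Given the data, $\ell$ has mean $\bar\ell=\|\widetilde f-\bar f\|^2+\tr\Omega$ and variance
\[
4\langle\widetilde f-\bar f,\Omega(\widetilde f-\bar f)\rangle+2\tr\Omega^2\le4\bar\ell^{\,2}.
\]
Let $p$ be the posterior probability that $f\notin\Theta(\Gamma)$. The Cauchy--Schwarz inequality gives
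\[
\E(\ell\,1_{\{f\in\Theta(\Gamma)\}}\mid\text{data})\ge\bar\ell\,(1-\sqrt{5p})_+\ge(1-\sqrt{5p})\tr\Omega .
\]
The inputs are independent of $f$, so $\E(\sqrt p\mid x_1,\dots,x_n)\le\varepsilon$. Hence $\mathfrak M(\Gamma)\ge(1-\sqrt5\varepsilon)\beta(\Sigma')$. The result follows from \eqref{eq:trim}. \qed

\subsection{Proof of Theorem \ref{thm:jordan}}

Suppose first that the pool is Jordan. By polarization, $ST+TS\in\cS$ whenever $S,T\in\cS$. Since $I\in\cS$, every polynomial in an element of $\cS$ lies in $\cS$, and by interpolation so does every function of it. The operator $Q_\Lambda$ is a sum of squares of elements of $\cS$. Hence $A_\Lambda=P(w)$ for some $w$. Lemma \ref{lem:basic}(a) gives $\xi(f)\le B(G(f))$, and Lemma \ref{lem:basic}(b) gives the reverse inequality.

Now consider any pool. Call $S\in\cS$ regular if it has $m$ distinct eigenvalues. This holds exactly when $I,S,\dots,S^{m-1}$ are linearly independent. That is the nonvanishing of a nonzero polynomial on $\cS$, so regular elements are dense. Fix a regular element with spectral decomposition $S=\sum_{i=1}^ms_iE_i$, and let $r_i$ be the rank of $E_i$.

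We claim that $E_iTE_i$ is a multiple of $E_i$ for every $T\in\cS$. By first-order perturbation theory for symmetric matrices \citep[Chapter II]{kato1995}, the eigenvalues of $S+\eta T$ near $s_i$ are $s_i+\eta\tau+o(\eta)$, where $\tau$ runs over the eigenvalues of $E_iTE_i$ on the range of $E_i$. If two such $\tau$ differed, $S+\eta T$ would have more than $m$ distinct eigenvalues for small $\eta>0$. This proves the claim.

Let $\Pi_\cS$ be the Frobenius projection onto $\cS$, and put $\pi_i=\|\Pi_\cS E_i\|_F^2/r_i$. Then $\pi_i>0$ because $I\in\cS$. Also $\pi_i\le1$, with equality exactly when $E_i\in\cS$. The operators $E_i/\sqrt{r_i}$ are orthonormal, so
\begin{equation}\label{eq:bessel}
\sum_{i=1}^m\pi_i\le\dim\cS\le J .
\end{equation}

Let $f\ne0$ lie in the range of $E_i$. For $T\in\cS$, write $E_iTE_i=tE_i$. Then
\[
\|(I-T)f\|\ge\|E_i(I-T)f\|=|1-t|\,\|f\|,\qquad |t|r_i=|\tr(TE_i)|\le\|T\|_F\sqrt{\pi_ir_i}.
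\]
Consequently,
\[
\xi(f)\ge\min_t\Big\{(1-t)^2\|f\|^2+\frac{\nu r_it^2}{\pi_i}\Big\}=\Big(\frac1{\|f\|^2}+\frac{\pi_i}{\nu r_i}\Big)^{-1}.
\]
For the other bound, take $t\in[0,1]$ and choose $\Lambda\succeq0$ with $Q_\Lambda=(1-t)^2I+\lambda(S-s_iI)^2$. For large $\lambda$, we have $A_\Lambda=tE_i$ and $\tr(\Lambda G)=(1-t)^2\|f\|^2$. Minimizing over $t$ shows that \eqref{eq:gap} holds with $(\pi,r)=(\pi_i,r_i)$, for every $i$.

If the pool is not Jordan, the set $\{S\in\cS:S^2\notin\cS\}$ is open and nonempty, so we can choose the regular element in it. Then some $E_i$ is not in $\cS$. The smallest $\pi_i$ is therefore less than one, and it is at most $J/m$ by \eqref{eq:bessel}. This proves (ii) and completes (i).

For (iii), a canonical correlation $\varrho\in(0,1)$ between $V_j$ and $V_k$ gives the eigenvalues $1\pm\varrho$ of $P_j+P_k$. The eigenvectors are the sum and difference of the two canonical variates. Thus $m\ge2d$. Take any regular element. By \eqref{eq:bessel} and $\sum_ir_i=D$, some $i$ has $\pi_i/J+r_i/D\le2/m\le1/d$. Apply \eqref{eq:gap} for this $i$ with $\|f\|=b$, using $1\le r_i\le D/d$ and $\pi_i\le J/d$. \qed

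\subsection{Proof of Theorem \ref{thm:price}}

In this proof, let $q=\lfloor(J-2)/4\rfloor\ge J/9$ and $L=\lfloor n^{1/4}\rfloor$. We hide $q^2$ spikes, each in one of $L$ positions. We then use $O(q)$ candidates to make the Gram matrix reveal all the positions.

\emph{Step 1: linear constraints.} Let $E_0=\R^{q\times q\times L}$, with basis $e_{acl}$. Let $\Pi_a$ and $\Pi^c$ be the coordinate projections that fix the first and second index, and define $Xe_{acl}=le_{acl}$. Let $E$ be the space of tuples $(v,u_1,\dots,u_q)$ with $v\in E_0$ and $u_a\in(I-\Pi_a)E_0$. It has dimension $q^3L$. For $\alpha>0$, define $2q$ maps from $E$ to $E_0$ by
\[
T_a(v,u)=\Pi_aXv+u_a/\alpha,\qquad T^c(v,u)=\Pi^cv .
\]
For $s\in\{1,\dots,L\}^{q\times q}$, let $N_s$ be the common kernel of the maps $T_a-\sum_cs_{ac}T^c$, $a\le q$. The component of the $a$-th equation in $\Pi_aE_0$ says that $(l-s_{ac})v_{acl}=0$ for all $c,l$. The other component says that $u_a=\alpha(I-\Pi_a)\sum_cs_{ac}\Pi^cv$. Hence $\dim N_s=q^2$.

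Put $\rho^2=\nu(\log L)/16$, and let $f^s$ be the element of $N_s$ with $v=\rho\sum_{a,c}e_{acs_{ac}}$. Choose $\alpha$ so small that $\|f^s\|^2\le2q^2\rho^2$ for all $s$. This is at most $b^2$ for large $n$.

\emph{Step 2: realization by candidates.} Rescale the $2q$ maps by a common factor so that they are contractions. For each such map $T$, put
\[
\widetilde T=\begin{pmatrix}0&T^T\\T&0\end{pmatrix}\ \text{on }E\oplus E_0,
\qquad
O_\pm=\begin{pmatrix}\widetilde T&\pm(I-\widetilde T^2)^{1/2}\\\pm(I-\widetilde T^2)^{1/2}&-\widetilde T\end{pmatrix}\ \text{on }H=(E\oplus E_0)^2 .
\]
This is the standard dilation of a contraction. The operators $O_\pm$ are symmetric involutions, so $P_\pm=(I+O_\pm)/2$ are projections, and $P_++P_--I=\operatorname{diag}(\widetilde T,-\widetilde T)$. Identify $E$ with its first copy in $H$. The last operator maps $h\in E$ to $(0,Th,0,0)$.

Take as the pool these $4q$ projections, the projection onto $E^\perp$ and the identity, with repetitions to reach $J$. Since $D\le4q^3L\le n$, we can embed $H$ isometrically in $\R^n$ with the empirical inner product and use a basis of each subspace as its features. By construction, $N(f^s)\subseteq N_s$. Lemma \ref{lem:basic}(c) gives $B(G(f^s))\le\nu q^2$.

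\emph{Step 3: Fano's inequality.} A Hamming ball of radius $q^2/2$ contains at most $2^{q^2}L^{q^2/2}$ arrays $s$. For $L\ge16$, a greedy choice thus gives at least $L^{q^2/4}$ arrays at mutual Hamming distance at least $q^2/2$. The corresponding tasks satisfy $\|f^s-f^{s'}\|^2\ge q^2\rho^2$. With $\mu=f^s$, the Kullback--Leibler divergence of the data law from the law with $\mu=0$ is $\|f^s\|^2/(2\nu)\le q^2(\log L)/16$. By Fano's inequality, every decoder has average error probability at least
\[
1-\frac{q^2(\log L)/16+\log2}{q^2(\log L)/4}\ge\frac12
\]
for large $n$. Decoding to the task nearest to $\widetilde f$ shows that some $s$ has
\[
\E\|\widetilde f-f^s\|^2\ge q^2\rho^2/8\ge c_0\sigma^2J^2(\log n)/n .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:comp}}

Decreasing $c$ weakens the stated risk bound, so assume $c<1/2$. Fix an integer $k>4(2a+1)/c$. Let $H=(\R^q)^{\otimes k}$, $n=D=q^k$ and $\lambda^2=D^{1/2-c/2}$. After scaling, the tensor PCA observation is the fixed design model with $\sigma=1$ and $f=\lambda u^{\otimes k}/\sqrt n$. This task has norm at most one.

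On $\R^q$, let $p_l=e_le_l^T$ and $p_{ll'}=(e_l+e_{l'})(e_l+e_{l'})^T/2$ for $l<l'$. The pool consists of the identity and of each of these projections acting on one of the $k$ tensor factors. It does not depend on $u$, and $J=1+kq(q+1)/2=O(D^{2/k})$. We have
\[
uu^T=\sum_{l<l'}2u_lu_{l'}p_{ll'}+\sum_lu_l\Big(u_l-\sum_{l'\ne l}u_{l'}\Big)p_l ,
\]
and the squared coefficients sum to at most $q+2$. So for each factor $i$ there is $t_i\in\R^J$, with $|t_i|^2\le q+3$, such that $P(t_i)$ acts as $I-uu^T$ on that factor and as the identity on the others.

Take $\Lambda=\sum_it_it_i^T$. Then $\tr(\Lambda G(f))=0$ and $\tr\Lambda\le4J$. The operator $Q_\Lambda$ is a sum of commuting projections whose common kernel is the line through $u^{\otimes k}$. Hence $A_\Lambda$ is the projection onto that line, and $B(G(f)+\delta'I)\le1/n+4J\delta'$. An estimator with the stated bound would satisfy
\[
\E\|\sqrt n\widetilde f-\lambda u^{\otimes k}\|^2=O(F^2JD^{1/2-c})=o(\lambda^2)
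\]
uniformly in $u$, by the choice of $k$. This contradicts Assumption \ref{as:tpca} with $\gamma=kc/4$. \qed

\subsection{The Averaging Risk in Random Design}

\begin{lemma}\label{lem:gauss}
In random design, suppose that the features are centered and jointly Gaussian, and that $y=f(x)+\epsilon$ with independent centered noise of variance $\sigma^2$. Let $\widehat g_j$ be the least squares head in $V_j$ of minimum norm $\|\cdot\|$, and suppose that $|\dim V_j-n|\ge2$ for every $j$. Then $\E\|\sum_jw_j\widehat g_j-f\|^2\ge\xi(f)$ for every $w\in\R^J$.
\end{lemma}

\begin{proof}
In an orthonormal basis of $H$, the $n\times D$ design matrix $\Phi$ has independent standard Gaussian entries. The $j$-th head applies the pseudoinverse $L_j=(\Phi P_j)^+$ to the labels. The dimension condition makes $L_j$ square integrable. The matrix $\Phi(I-P_j)$ is centered and independent of $L_j$. The operator $L_j\Phi P_j$ is a projection within $V_j$ whose law is invariant under rotations of $V_j$. Hence $\E(L_j\Phi)$ is a multiple of $P_j$.

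With $L_w=\sum_jw_jL_j$, it follows that $S=\E(L_w\Phi)\in\cS$. The Cauchy--Schwarz inequality gives
\[
\|S\|_F^2=\E\tr(L_w\Phi S)\le(\E\|L_w\|_F^2)^{1/2}\sqrt n\,\|S\|_F .
\]
The risk equals $\E\|L_w\Phi f-f\|^2+\sigma^2\E\|L_w\|_F^2$. By Jensen's inequality and the last display, it is at least $\Psi(S)\ge\xi(f)$.
\end{proof}

\end{document}
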